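# A Third-Order Threshold for Moment Matching in Learning from Label Proportions with Conditionally I.I.D. Bags

Claude

*Autonomous unpublished manuscript*

## Abstract

In learning from label proportions (LLP), a learner sees bags of $m$ instances and only the class counts of each bag. LLP-MM (Ma et al., 2026) matches the factorial moments of these counts up to a chosen order. We ask how much a higher order, or the full likelihood, can gain when choosing between two predictors, one of which is the true class posterior. We assume that the instances of a bag are i.i.d. given a latent factor, and that labels are conditionally independent. With $q$ classes, if any procedure succeeds with $n$ bags, then a reweighted form of third-order moment matching succeeds with $O(n^2q^3\log^9 q)$ bags, whatever the bag size. For every fixed order, and for large enough $q$ and $m$, we construct random bags on which $n^2q^3$ bags are necessary to reach a small constant error, up to logarithmic factors in $q$. Both the third order and the reweighting are needed. In a three-class example, a cubic statistic needs $O(1)$ bags, whereas second-order matching with any weights needs $\Omega(m)$. So does LLP-MM of any fixed order with cross-entropy or squared loss.

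## 1 Introduction

Learning from label proportions aims to recover an instance-level predictor from the class frequencies of groups of instances. Its classical method is proportion matching (Yu et al., 2014), which fits the mean of the counts. Ma et al. (2026) observed that conditionally independent labels give the counts a Poisson multinomial distribution (PMD), and proposed LLP-MM, which fits all factorial moments up to order $s$. They proved that the set of population minimizers cannot grow with $s$, and found experimentally that the gains level off. Their analysis does not say how many bags an additional order saves, or what is lost by avoiding the likelihood.

Existing theory does not settle these questions. Sample-complexity bounds for random bags (Li et al., 2024; Busa-Fekete et al., 2025) are worst-case rates for a given squared-loss regret. They do not compare a method with the likelihood on the same problem. Moment-matching lemmas for PMDs (Daskalakis et al., 2015; Diakonikolas et al., 2016a) use an order that grows as the accuracy improves, and match moments within groups of summands. For arbitrary bags no fixed order suffices, because distinct sums of $s+1$ Bernoulli variables can share $s$ moments (Diakonikolas et al., 2016b, Appendix B).

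We show that a fixed order does suffice when the instances of a bag are i.i.d. given a latent factor, such as a patient or a region, and that the smallest such order is three. Label noise can be viewed as a flow between classes. The first moment measures the net flow into each class, and the second measures the total traffic between two classes. Flow around a cycle first appears in the third. Our main theorem shows that these quantities control the whole distribution.

The closest precedent for this picture is Poisson network tomography. There, Vardi (1996) matched two moments, and Lev-Ari et al. (2020) reported gains from adding third cumulants. Our reweighting follows the generalized method of moments (Hansen, 1982), and our information measure is a symmetric version of the low-degree likelihood ratio (Kunisky et al., 2019).

The contributions are as follows.

- **A limit on all improvements.** For conditionally i.i.d. bags, the squared total variation distance between two models is at most $O(q^3\log^9q)$ times their third-order information. This gives a lower bound for every learner that does not involve $m$.
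- **A matching construction.** For every fixed order, the factor $q^3$ and the quadratic loss in the number of bags occur together, up to logarithms of $q$.
- **A factor-$m$ improvement over LLP-MM.** On a three-class problem, reweighted third-order matching needs $\Omega(m)$ times fewer bags than any second-order rule, and than LLP-MM of any fixed order with its proposed losses.

## 2 Preliminaries

This section fixes the data model and recalls moment matching.

### 2.1 Learning from Label Proportions

A predictor $f$ maps an instance to a probability vector on $q\ge2$ classes. Under $f$, the labels of a bag $B=(x_1,\dots,x_m)$ are independent given $B$, with $y_j\sim f(x_j)$. The learner observes $n$ independent copies of $(B,z)$, where $z=\sum_j\mathbf e_{y_j}$ is the count vector. Write $P_f$ for the law of $(B,z)$ and $P_f^B$ for the law of $z$ given $B$. The law of $B$ does not depend on $f$.

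Bags are *conditionally i.i.d.* if each bag draws a latent factor, and then draws its instances i.i.d. from a distribution depending on that factor. This covers random bags, where the factor is constant, and the population version of the cluster bags of Ma et al. (2026).

Throughout, $L=\log(2q)$. The letters $c,C$ denote positive absolute constants, and $c_s,C_s$ may depend on $s$. Their values can change between occurrences.

### 2.2 Moment Matching

For $r\le m$, LLP-MM compares the tensors
$$
M_z^{(r)}=\frac1{(m)_r}\sum \mathbf e_{y_{j_1}}\otimes\cdots\otimes\mathbf e_{y_{j_r}},\qquad
M_f^{(r)}=\frac1{(m)_r}\sum f(x_{j_1})\otimes\cdots\otimes f(x_{j_r}).
$$
The sums run over tuples of distinct indices, and $(m)_r$ is the falling factorial. The first tensor is a polynomial of degree $r$ in $z$, and the second is its mean under $P_f^B$. LLP-MM minimizes the sample average of $\sum_{r\le s}\lambda_r\mathcal L^{(r)}(M_z^{(r)},M_f^{(r)})$, with positive weights $\lambda_r$ summing to one.

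## 3 Methodology

We first view moment matching as a polynomial test and reweight it. We then give a three-class illustration, followed by the general bound.

### 3.1 Moment Matching from a Testing Perspective

Suppose the true posterior is either $f$ or $g$. The *error* of a procedure is the sum of its two probabilities of choosing wrongly.

An *order-$s$ rule* computes $S=\sum_{i=1}^nT_i(z_i)$, where each $T_i$ is a polynomial of degree at most $s$. The coefficients may depend on $f$, $g$ and all the unlabeled bags. The rule chooses $g$ if $S>0$, chooses $f$ if $S<0$, and tosses a fair coin otherwise.

A difference of two finite Bregman losses is affine in their common target. Hence LLP-MM over $\{f,g\}$ is an order-$s$ rule for cross-entropy, for squared loss, and for any bag-dependent quadratic loss.

Define the *order-$s$ information* by
$$
I_s(B)=\sup_{\deg T\le s}\frac{(\mathbb E_g^BT-\mathbb E_f^BT)^2}{\mathbb E_f^BT^2+\mathbb E_g^BT^2}\in[0,2],\qquad I_s=\mathbb E\,I_s(B),
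$$
with $0/0=0$. By Cauchy–Schwarz, every $T(B,z)$ of degree at most $s$ in $z$ satisfies
$$
(\mathbb E_gT-\mathbb E_fT)^2\le I_s\,(\mathbb E_fT^2+\mathbb E_gT^2).\tag{1}
$$

Let $T_B^*$ be the orthogonal projection of $(P_g^B-P_f^B)/(P_g^B+P_f^B)$ onto polynomials of degree at most $s$ in $L^2(P_f^B+P_g^B)$. Its inner products with $1$ and with itself give
$$
\mathbb E_g^BT_B^*=-\mathbb E_f^BT_B^*=\tfrac12I_s(B),\qquad
\mathbb E_f^B(T_B^*)^2+\mathbb E_g^B(T_B^*)^2=I_s(B).\tag{2}
$$
The *reweighted rule* takes $T_i=T^*_{B_i}$. By (2) and Chebyshev's inequality,
$$
\text{error of the reweighted rule}\ \le\ \frac4{nI_s}.\tag{3}
$$

This rule is a form of moment matching. It minimizes the total of the losses $(T_B^*(z)-\mathbb E_\varphi^BT_B^*)^2/I_s(B)$ over $\varphi\in\{f,g\}$, omitting bags with $I_s(B)=0$. Each loss is a quadratic form in the differences $M_z^{(r)}-M_\varphi^{(r)}$ with $r\le s$. Finding $T_B^*$ means solving a linear system built from model moments of order at most $2s$. For $s=3$, the dynamic program of Ma et al. (2026) supplies these in $m\cdot\mathrm{poly}(q)$ arithmetic operations.

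### 3.2 Beyond Second-Order Moments: A Three-Class Illustration

Let both instances and classes range over $\mathbb Z_3$, with instances i.i.d. uniform. Consider label noise that runs around the triangle in opposite directions:
$$
f(a)=\Big(1-\frac1m\Big)\mathbf e_a+\frac1m\mathbf e_{a+1},\qquad
g(a)=\Big(1-\frac1m\Big)\mathbf e_a+\frac1m\mathbf e_{a-1}.
$$

**Theorem 3.1.** Fix $s\ge1$ and let $m\ge C_s$. For this problem:

1. An order-3 rule has error at most $C/n$, and $I_3\ge c$.
2. We have $I_2\le C/m$, and every order-2 rule has error at least $c$ when $n\le cm$.
3. LLP-MM of order $s$, with any weights $\lambda_r$ and with cross-entropy or squared loss, has error at least $c_s$ when $n\le c_sm$.

The proof is in Appendix B. By part 3, including the third moment is not enough. Under the proposed losses, first-order noise dominates its signal.

### 3.3 Theoretical Analysis

One might expect similar examples to separate each order from the next. The main theorem rules out any such separation that grows with $m$.

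**Theorem 3.2 (Third-order bound).** For conditionally i.i.d. bags, every bag size $m$, and all predictors $f,g$,
$$
\mathrm{TV}(P_f,P_g)^2\le C\,q^3L^9\,I_3.
$$
For $q=2$, the same bound holds with $I_2$. For every $q$, we also have $\mathrm{TV}(P_f,P_g)^2\le CmqL^3I_1$.

No margin condition or lower bound on the class probabilities is needed. The proof, in Appendix C, places a metric on the classes that measures how visible the relabeling of one instance is. It then expands $P_g-P_f$ along a tree that approximates this metric. The coefficients of the expansion are controlled by three moments.

**Corollary 3.3.** Assume conditionally i.i.d. bags, and let $\varepsilon,\eta\in(0,1/2]$.

1. Any procedure with error at most $1/2$, including maximum likelihood, needs at least $c(q^3L^9I_3)^{-1/2}$ bags. If it uses $n$ bags, the reweighted order-3 rule reaches error $\eta$ with $Cq^3L^9n^2/\eta$ bags.
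2. Let a finite class $\mathcal F$ contain the true posterior $f^*$. From $Cq^3L^9\varepsilon^{-2}\log(|\mathcal F|/\eta)$ bags, a tournament of order-3 statistics finds $\hat f\in\mathcal F$ with $\mathrm{TV}(P_{\hat f},P_{f^*})\le\varepsilon$, with probability at least $1-\eta$. It does not need to know the law of the bags.

## 4 Hard Instances

### 4.1 Construction

We now show that no fixed order improves the first bound of Theorem 3.2 by more than logarithmic factors.

Put $\ell=\lceil3L\rceil$ and $k=\lfloor(q-3)/(2\ell-2)\rfloor$. Start with three hub classes $0,1,2$. Add $k$ directed paths from $0$ to $1$, and $k$ from $1$ to $2$. The paths are internally disjoint, each has $\ell$ edges, and every path edge has rate $1$. This uses $q'\le q$ classes.

For $f$, also give rate $\delta$ to the edges $0\to1$, $1\to2$ and $2\to0$. For $g$, give rate $\delta$ to their reversals instead. Instances are i.i.d. uniform on the $q'$ vertices, and rates $\mu_{ab}$ define the predictor
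$$
a\longmapsto\mathbf e_a+\frac{q'}m\sum_b\mu_{ab}(\mathbf e_b-\mathbf e_a).
$$

The paths add noise of variance about $k$ at the hubs. An unrestricted test can decode this noise from the counts at the internal vertices and subtract it. A polynomial of fixed degree can reduce it only by logarithmic factors.

**Theorem 4.1.** Fix $s\ge1$, $q\ge C_s$ and $\delta\in(0,1/10]$. For all sufficiently large $m$, this problem has the following properties.

1. $\mathrm{TV}(P_f,P_g)\ge\delta/5$, and some test has error at most $C/(n\delta)$.
2. $I_s\le C_s\delta^2L^{6s}/q^3$.
3. Every order-$s$ rule has error at least $c_s$ when $n\le c_sq^3/(L^{6s}\delta^2)$.

The proof is in Appendix E.

### 4.2 Dependence on the Order

The three theorems determine the largest possible value of $\mathrm{TV}(P_f,P_g)^2/I_s$ over conditionally i.i.d. bags.

| Order | Regime | Worst-case ratio |
|---|---|---|
| $s=1,2$ | fixed $q\ge3$, large $m$ | $\Theta(m)$ |
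| any fixed $s\ge3$ | large $q$, supremum over $m$ | between $c_sq^3L^{-6s}$ and $Cq^3L^9$ |

## 5 Conclusion

For conditionally i.i.d. bags with at least three classes, three is the first order at which moment matching competes with the likelihood uniformly in the bag size. Its worst-case cost is to replace $n$ bags by $n^2q^3$, up to logarithms of $q$, and every higher fixed order has the same worst-case cost.

The results have limits. They concern the estimation of class probabilities, and the two predictors in each example have the same most likely class. The lower bounds for order-$s$ rules do not cover non-polynomial losses, such as clipped ones. The reweighting depends on the pair being compared, and we have not tested it in neural-network training. Bags formed using the labels are outside the model.

## Appendix A. From Small Information to Large Error

Both constructions use the following lemma, with the bags held fixed.

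**Lemma A.1.** Let $z_1,\dots,z_n$ be independent under each of two hypotheses $f,g$. Suppose that every polynomial $T$ of degree at most $s$ satisfies $\mathbb ET(z_i)^4\le\kappa(\mathbb ET(z_i)^2)^2$ under both. Put $\beta=1/(4\sqrt{\kappa+3})$. An order-$s$ rule whose sum $S$ has standard deviations $\sigma_f,\sigma_g$ has error at least $\beta^2/2$ if
$$
\mathbb E_gS-\mathbb E_fS\le\beta(\sigma_f+\sigma_g).\tag{4}
$$
Condition (4) holds for every order-$s$ rule if the order-$s$ informations $\iota_i$ of the observations sum to at most $\beta^2/2$.

*Proof.* Under either hypothesis, the standardized sum $Y$ has $\mathbb EY^4\le\kappa+3$. Hölder's inequality gives $\mathbb E|Y|\ge4\beta$, so $\mathbb EY_+\ge2\beta$. Since $\mathbb EY_+\le\beta+\Pr(Y\ge\beta)^{1/2}$, we get $\Pr(Y\ge\beta)\ge\beta^2$. The same holds for $-Y$.

By (4), either $\mathbb E_fS+\beta\sigma_f\ge0$ or $\mathbb E_gS-\beta\sigma_g\le0$. Hence $\Pr_f(S\ge0)\ge\beta^2$ or $\Pr_g(S\le0)\ge\beta^2$. This also holds when the relevant variance is zero.

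For the last claim, let $\gamma_i=\mathbb E_gT_i-\mathbb E_fT_i$. Centering $T_i$ at the midpoint of its two means gives $\gamma_i^2\le\iota_i(\mathrm{Var}_fT_i+\mathrm{Var}_gT_i+\gamma_i^2/2)$. As $\iota_i\le1$, this implies $\gamma_i^2\le2\iota_i(\mathrm{Var}_fT_i+\mathrm{Var}_gT_i)$. Cauchy–Schwarz yields (4). ∎

## Appendix B. Proof of Theorem 3.1

Let $N_a$ be the number of instances equal to $a$. Put $\xi=z-N$ and $d_a=\mathbf e_{a+1}-\mathbf e_a$.

**Part 1.** Under $P_f$, the vector $\xi$ is a sum of $m$ i.i.d. centered vectors. Each equals $d_a$ with probability $1/(3m)$ for each $a$, and is zero otherwise. Under $P_g$ the signs are reversed. The cubic form
$$
T=(\xi_0-\xi_1)(\xi_1-\xi_2)(\xi_2-\xi_0)
$$
equals $-2$ at every $d_a$. Third moments of independent centered vectors add, so $\mathbb E_fT=-2$ and $\mathbb E_gT=2$. The number of nonzero summands is $\mathrm{Bin}(m,1/m)$, so $\mathbb ET^2\le C$. Now apply Chebyshev's inequality and (1).

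**Part 2.** Put $\nu=\|N-\frac m3\mathbf 1\|_2$, so that $\mathbb E\nu^2\le m$. Call a bag *balanced* if all $N_a\ge m/4$. This fails with probability at most $3\exp(-m/72)$.

Given $B$, we have $\xi=\sum_aF_ad_a$ under $f$ and $\xi=-\sum_aF_ad_{a-1}$ under $g$, with independent $F_a\sim\mathrm{Bin}(N_a,1/m)$. Since $\sum_a d_a=0$, both means are $O(\nu/m)$. The covariances differ by $O(\nu/m)$.

Write a polynomial $T$ of degree at most $s$ in the variables $\xi_0,\xi_1$, and let $|T|$ be the norm of its coefficient vector. For a balanced bag, every point of $\{0,\dots,s\}^2$ has probability at least $c_s$, and all moments up to order $4s$ are at most $C_s$. Thus, under both hypotheses,
$$
\mathbb E^BT^2\ge c_s|T|^2,\qquad\mathbb E^BT^4\le C_s|T|^4.\tag{5}
$$
It follows that $I_2(B)\le C\nu^2/m^2$ on balanced bags, and so $I_2\le C/m$.

Now let $n\le cm$. By Markov's inequality, with probability at least $1/2$ all bags are balanced and $\sum_iI_2(B_i)\le\beta^2/2$. Lemma A.1 applies by (5).

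**Part 3.** Implicit constants here may depend on $s$. Inclusion–exclusion writes $(m)_rM_f^{(r)}$ in terms of the power sums $\pi_k=\sum_aN_af(a)^{\otimes k}$. The leading term is $\pi_1^{\otimes r}$. Every other term is a fixed multiple of a tensor product of fewer than $r$ power sums, and those with $r-1$ factors use only $\pi_1$ and $\pi_2$.

Each $\pi_k$ is $O(m)$, and changes by $O(1)$ when $f$ is replaced by $g$. For $k\le2$ the change is $O(\nu/m)$, because $\sum_af(a)^{\otimes k}=\sum_ag(a)^{\otimes k}$. Also $\pi_1/m=\frac13\mathbf 1+O(\nu/m)$, and the change in $\pi_1/m$ is
$$
\theta=m^{-2}\sum_aN_a(\mathbf e_{a-1}-\mathbf e_{a+1}),\qquad\|\theta\|_2=\sqrt3\,\nu/m^2.
$$
Let $\mathcal D_r$ be the derivative of $p\mapsto p^{\otimes r}$ at $\frac13\mathbf 1$. These estimates give
$$
M_g^{(r)}-M_f^{(r)}=\mathcal D_r\theta+O\big((1+\nu^2)/m^3\big)=O\big((1+\nu)/m^2\big).\tag{6}
$$

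Up to a term independent of $z$, the loss of $f$ minus the loss of $g$ is $T=\sum_r\lambda_r\langle M_z^{(r)},J_r\rangle$. Here $J_r=\log M_g^{(r)}-\log M_f^{(r)}$ entrywise for cross-entropy, and $J_r=2(M_g^{(r)}-M_f^{(r)})$ for squared loss. On balanced bags, all entries of $M_f^{(r)}$ and $M_g^{(r)}$ are at least $c_s$. So (6) gives
$$
\mathbb E_g^BT-\mathbb E_f^BT\le C_s(1+\nu^2)/m^4.
$$

Call a bag *typical* if $\sqrt m/2\le\nu\le2\sqrt m$. This has probability at least $c$ by the central limit theorem. On a typical bag, the entries of both model tensors are $3^{-r}+O(m^{-1/2})$. Hence, with $b_r=3^r$ for cross-entropy and $b_r=2$ for squared loss,
$$
J_r=b_r\mathcal D_r\theta+O(m^{-2}),\qquad
M^{(r)}_{N+d_a}-M^{(r)}_N=\frac1m\mathcal D_rd_a+O(m^{-3/2}).
$$
We have $\langle\mathcal D_rd_a,\mathcal D_r\theta\rangle=r3^{1-r}\langle d_a,\theta\rangle$, and $|\langle d_a,\theta\rangle|\ge cm^{-3/2}$ for some $a$. All orders contribute with the same sign, so $|T(N+d_a)-T(N)|\ge c_sm^{-5/2}$. Both points have probability at least $c$ under $P_f^B$. Therefore $\mathrm{Var}_f^BT\ge c_sm^{-5}$.

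Let $n\le m$. By Markov's inequality, three events hold together with probability at least $c$: all bags are balanced, at least $cn$ are typical, and $\sum_i(1+\nu_i^2)\le Cnm$. The left side of (4) is then at most $C_sn/m^3$, while $\sigma_f\ge c_s\sqrt n\,m^{-5/2}$. Thus (4) holds for $n\le c_sm$, and Lemma A.1 applies. ∎

## Appendix C. Proof of Theorem 3.2

Both $\mathrm{TV}(P_f,P_g)$ and $I_s$ are expectations of functions of $B$. By Jensen's inequality we may condition on the latent factor, and so assume that the instances are i.i.d. We may also assume that the relevant $I_s$ is below a small absolute constant $c_0$, since otherwise the bound is trivial.

### C.1 What Three Moments Control

Put $h=g-f$ and $f_t=f+th$ for $t\in[0,1]$. For a probability vector $p$, let
$$
V(p)=\mathrm{diag}(p)-pp^\top=\sum_{a<b}p_ap_b(\mathbf e_a-\mathbf e_b)^{\otimes2}.
$$
Set $\Sigma_t=m\,\mathbb EV(f_t(x))$ and $\Lambda=\mathrm{Id}+\Sigma_0+\Sigma_1$. Concavity of $V$ gives
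$$
\Sigma_t\succeq(1-t)\Sigma_0+t\Sigma_1.\tag{7}
$$

In this appendix, $\langle v,w\rangle=v^\top\Lambda^{-1}w$. Tensor norms $\|\cdot\|$ are the associated Frobenius norms, and traces, contractions and gradients use the same inner product. With this convention:

- differences of probability vectors have norm at most $\sqrt2$;
- $\mathrm{tr}\,V(p)\le1$;
- $\Sigma_0+\Sigma_1$ has operator norm at most $1$.

For fixed $t$, define
$$
\kappa_r(x)=\sum_{a,b}f_t(x)_a\,h(x)_b\,(\mathbf e_b-\mathbf e_a)^{\otimes r},\qquad K_r=\sum_{j=1}^m\kappa_r(x_j).
$$
Note that $\kappa_1=h$. Put $\tau=\mathbb E\|K_1\|^2=m\mathbb E\|h\|^2+m(m-1)\|\mathbb Eh\|^2$.

**Lemma C.1.** If $I_1\le c_0$, then $\tau\le CI_1$. If $s\in\{2,3\}$ and $I_s\le c_0$, then for every $t$,
$$
\Lambda\preceq4(\mathrm{Id}+\Sigma_t),\qquad\mathbb E\|K_r\|^2\le CI_s\quad(r\le s).
$$

*Proof.* Let $X_j=\mathbf e_{y_j}-f(x_j)$ and $X=\sum_jX_j=z-\sum_jf(x_j)$. The $X_j$ are i.i.d. under each hypothesis.

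*Step 1: first order.* The statistic $T=\langle K_1,X\rangle$ has $\mathbb E_gT-\mathbb E_fT=\tau$. With $V_j=V(f(x_j))+V(g(x_j))$,
$$
\mathbb E_fT^2+\mathbb E_gT^2=\sum_j\mathbb E\langle V_j,K_1^{\otimes2}\rangle+\mathbb E\|K_1\|^4.
$$
Split $K_1$ into $h(x_j)$ and a part independent of $x_j$. This bounds the sum over $j$ by $2\tau+4m\mathbb E\|h\|^2\le6\tau$. Centering the bounded summands and expanding gives $\mathbb E\|K_1\|^4\le C(\tau+\tau^2)$. By (1), $\tau\le CI_1(1+\tau)$, which proves the first claim. In particular, we may assume $\tau\le1$.

*Step 2: a variance bound.* Under either hypothesis, every polynomial $T$ of degree at most three satisfies
$$
\mathbb ET(X)^2\le C\sum_{k=0}^3\|\mathbb E\nabla^kT(X)\|^2.\tag{8}
$$
To prove this, we iterate a Poincaré-type inequality, as in Adamczak and Wolff (2015). The matrix $m\mathbb EX_1^{\otimes2}$ equals $\Sigma_0$ or $\Sigma_1+m\mathbb Eh^{\otimes2}$, so its operator norm is at most $2$. For a fixed tensor $A$ of order $k\ge1$, it follows that
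$$
m\mathbb E\langle A,X_1^{\otimes k}\rangle^2\le2^{k-1}m\mathbb E\|A(X_1,\cdot)\|^2\le2^k\|A\|^2.
$$
Put $X'=X-X_1$. The Efron–Stein inequality and Taylor's formula give
$$
\mathrm{Var}\,T(X)\le m\mathbb E\big(T(X)-T(X')\big)^2\le C\sum_{k\ge1}\mathbb E\|\nabla^kT(X')\|^2\le C\sum_{k\ge1}\mathbb E\|\nabla^kT(X)\|^2.
$$
The last step uses Taylor's formula again, with $\|X_1\|\le\sqrt2$. Applying this bound also to the entries of $\nabla T$ and $\nabla^2T$ proves (8).

*Step 3: residual moments.* Define symmetric tensor-valued polynomials $\mathcal A_r$ of degree $r$ by
$$
\frac{\exp\langle v,X\rangle}{\mathbb E_f\exp\langle v,X\rangle}=\sum_{r\ge0}\frac{\langle\mathcal A_r(X),v^{\otimes r}\rangle}{r!}.
$$
Then $\mathcal A_0=1$, and $\mathbb E_f\mathcal A_r=0$ for $r\ge1$. Put
$$
D_r=\mathbb E_g\mathcal A_r,\qquad D^2=\sum_{r=1}^s\|D_r\|^2,\qquad T=\sum_{r=1}^s\langle D_r,\mathcal A_r(X)\rangle.
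$$
The two means of $T$ differ by $D^2$. The $k$-th derivative of $\langle D_r,\mathcal A_r\rangle$ is $(r)_k$ times the contraction of $D_r$ with $\mathcal A_{r-k}$. By (8), $\mathbb ET^2\le CD^2(1+D^2)$ under both hypotheses. Hence (1) gives $D^2\le CI_s$.

Let $R_r=m(\mathbb E_gX_1^{\otimes r}-\mathbb E_fX_1^{\otimes r})$. The generating function of the $D_r$ is $(\mathbb E_g\exp\langle v,X_1\rangle/\mathbb E_f\exp\langle v,X_1\rangle)^m$. Expanding it, with symmetrized products, gives
$$
\begin{aligned}
D_1&=R_1,\qquad D_2=R_2+(1-\tfrac1m)R_1^2,\\
D_3&=R_3-\tfrac3mR_1\Sigma_0+3(1-\tfrac1m)R_1R_2+(1-\tfrac1m)(1-\tfrac2m)R_1^3.
\end{aligned}
$$
Since $\|\Sigma_0/m\|\le1$, we obtain successively $\|R_r\|\le C\sqrt{I_s}$ for $r\le s$.

Now $R_2=\Sigma_1-\Sigma_0+m\mathbb Eh^{\otimes2}$, so $\|\Sigma_1-\Sigma_0\|\le1/2$ for small $c_0$. Thus $\pm(\Sigma_1-\Sigma_0)\preceq\Lambda/2$. This gives $\Lambda\preceq4(\mathrm{Id}+\Sigma_t)$ for $t=0,1$, and (7) extends it to all $t$.

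*Step 4: the means of $K_r$.* Expanding $\mathbf e_b-\mathbf e_a$ around $f(x)$ gives
$$
\mathbb EK_2=R_2-2tm\mathbb Eh^{\otimes2},\qquad
\mathbb EK_3=R_3+3\,\mathrm{Sym}\big(m\mathbb E[V(f)\otimes h]\big).
$$
Write $V=V(f(x))$, and let $(V',h')$ be an independent copy of $(V,h)$. Since $\langle V,V'\rangle\ge0$,
$$
\|m\mathbb E[V\otimes h]\|^2=m^2\mathbb E\big[\langle V,V'\rangle\langle h,h'\rangle\big]\le m\mathbb E\big[\langle V,\Sigma_0\rangle\|h\|^2\big]\le\tau.
$$
Therefore $\|\mathbb EK_r\|^2\le CI_s$.

*Step 5: the fluctuations of $K_r$.* It remains to show that $\|\kappa_r(x)\|\le C\|h(x)\|$, because then $\mathbb E\|K_r-\mathbb EK_r\|^2\le C\tau$.

Fix a class $a$ and a symmetric unit tensor $A$. Let $\phi_b=\langle A,(\mathbf e_b-\mathbf e_a)^{\otimes r}\rangle$, shifted by a constant so that $\sum_b\phi_b=0$. Telescoping gives $|\phi_b-\phi_{b'}|\le C\|A(\mathbf e_b-\mathbf e_{b'},\cdot)\|$. There are weights $w'_{bb'}\ge0$ with
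$$
\sum_{b<b'}w'_{bb'}(\mathbf e_b-\mathbf e_{b'})^{\otimes2}=\Lambda-\mathbf 1\mathbf 1^\top/q\preceq\Lambda.
$$
Hence $\phi^\top\Lambda\phi=\sum w'_{bb'}(\phi_b-\phi_{b'})^2\le C$, and so $|\sum_bh_b\phi_b|\le C\|h\|$. Average over $a\sim f_t(x)$ and take the supremum over $A$. ∎

### C.2 A Metric on the Classes

Identify finitely supported signed measures on $\mathbb Z^q$ with Laurent polynomials in $u_1,\dots,u_q$. The coefficient norm $\|\cdot\|_1$ is submultiplicative, and multiplication by a monomial preserves it. For a vector $p$, write $p(u)=\sum_ap_au_a$ and $p(S)=\sum_{a\in S}p_a$. Put $\Delta_{ab}=u_a-u_b$ and $\mathrm{Hel}^2(P,Q)=1-\sum_z\sqrt{P(z)Q(z)}$. For an edge $e$ of a tree on the classes, $S_e$ denotes one side of the cut made by deleting $e$.

**Lemma C.2.** Let $p_1,p_2,\dots$ be i.i.d. random probability vectors. Put $\omega_{ab}=\mathbb E[p_{1a}p_{1b}]$ and $G=\prod_{j\le k}p_j(u)$, where $k\ge0$. Then
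$$
\rho(a,b)=\mathbb E\,\mathrm{Hel}^2(u_a^2G,u_b^2G)
$$
is a metric bounded by $1$, and
$$
\mathbb E\|\Delta_{ab}G\|_1^2\le8\rho(a,b),\qquad k\sum_{a<b}\omega_{ab}\,\rho(a,b)\le CqL.
$$

The proof uses the Rayleigh inequality for stable polynomials (Brändén, 2007). Speyer (2005) has related coefficient inequalities. It also uses the entropy-increment method of Kaimanovich and Vershik (1983) and Benjamini et al. (2015).

*Proof.* *Step 1: coefficient inequalities.* Fix the $p_j$, and let $P(z)$ be the coefficients of $G$. The polynomial $G$ is *stable*: it does not vanish when all variables lie in the open upper half-plane. Differentiation and substitution of a real number map stable polynomials to stable or zero polynomials (Wagner, 2011, Lemma 2.4).

In particular, the coefficients along any line parallel to $\mathbf e_a-\mathbf e_b$ form a real-rooted or zero polynomial. So they are log-concave, without internal zeros. We also claim that, for distinct $a,b,d$,
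$$
P(z+\mathbf e_a-\mathbf e_b)\,P(z+\mathbf e_b-\mathbf e_d)\le P(z)\,P(z+\mathbf e_a-\mathbf e_d).\tag{9}
$$

Assume the left side is positive. Extract from $G$ the coefficient of $u_i^{z_i}$ for each $i\notin\{a,b,d\}$, set $u_b=1$, and apply $\partial_a^{z_a}\partial_d^{z_d-1}$. The result is a real stable polynomial $F(u_a,u_d)$ with $F(0,0)>0$. For small $y>0$, the roots of $F(\cdot,\mathrm iy)$ have nonpositive imaginary part, so $\mathrm{Im}\,(\partial_aF/F)(0,\mathrm iy)\le0$. Dividing by $y$ and letting $y\to0$ gives $F\,\partial_a\partial_dF\le\partial_aF\,\partial_dF$ at the origin. The factorials cancel, leaving (9).

*Step 2: the metric property.* For $P(z)>0$, put
$$
\chi_z(a,b)=\frac{\sqrt{P(z+\mathbf e_a-\mathbf e_b)P(z-\mathbf e_a+\mathbf e_b)}}{P(z)}\in[0,1].
$$
Multiplying (9) for $(a,b,d)$ and for $(d,b,a)$ gives $\chi_z(a,b)\chi_z(b,d)\le\chi_z(a,d)$. So $1-\chi_z$ satisfies the triangle inequality. There are no internal zeros, and hence
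$$
\mathrm{Hel}^2(u_a^2G,u_b^2G)=\sum_{z:P(z)>0}P(z)\big(1-\chi_z(a,b)\big).
$$
This is positive for $a\ne b$ because $P$ has finite support. Thus $\rho$ is a metric.

On each line, unimodality makes the sum of absolute one-step differences equal to twice the maximum. The sum of absolute two-step differences is at least this large. Therefore
$$
\|\Delta_{ab}G\|_1^2\le\|(u_a^2-u_b^2)G\|_1^2\le8\,\mathrm{Hel}^2(u_a^2G,u_b^2G).
$$

*Step 3: entropy increments.* Assume $k\ge1$, since the last bound is trivial otherwise. Let $Z_i$ be the count vector of independent labels drawn from $p_1,\dots,p_i$, and let $H_i$ be its entropy given all the $p_j$. The increment $H_{i+1}-H_i$ is the conditional mutual information between one label and $Z_{i+1}$. By data processing, it is nonincreasing in $i$.

For $p=p_{k+1}$, the Hellinger triangle inequality and $2\,\mathrm{Hel}^2\le\mathrm{KL}$ give
$$
\sum_{a<b}p_ap_b\,\mathrm{Hel}^2(u_aG,u_bG)\le\sum_ap_a\,\mathrm{KL}\big(u_aG\,\|\,p(u)G\big).
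$$
The right side has expectation $H_{k+1}-H_k$. Doubling a shift multiplies $\mathrm{Hel}^2$ by at most $4$, so
$$
\sum_{a<b}\omega_{ab}\,\rho(a,b)\le4(H_{k+1}-H_k).\tag{10}
$$

*Step 4: entropy growth.* Take a maximum-weight spanning tree for $\omega$. We claim that, summing over its edges,
$$
\Big|H_i-\frac12\sum_e\log(1+i\omega_e)\Big|\le CqL.\tag{11}
$$

For the upper bound, note that the numbers $Z_i(S_e)$ determine $Z_i$. Every pair crossing $S_e$ has weight at most $\omega_e$, so the mean conditional variance of $Z_i(S_e)$ is at most $iq^2\omega_e$. An integer variable of variance $v$ has entropy at most $\frac12\log(1+v)+C$. Subadditivity and Jensen's inequality finish this direction.

For the lower bound, use $|p(u)|^2=1-\sum_{a<b}p_ap_b|\Delta_{ab}|^2$ on the unit torus. Fourier inversion and independence give
$$
\mathbb E\max_z\Pr(Z_i=z\mid p_1,\dots,p_i)\le\int\exp\Big(-\frac i2\sum_e\omega_e|\Delta_e|^2\Big)du\le\prod_e\frac C{\sqrt{1+i\omega_e}}.
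$$
Here $du$ is normalized Haar measure, under which the ratios $u_a/u_b$ along tree edges are independent and uniform. The entropy $H_i$ is at least minus the logarithm of the left side. This proves (11).

Finally, monotonicity of the increments and (11) give
$$
\tfrac k2(H_{k+1}-H_k)\le H_{k+1}-H_{\lceil k/2\rceil}\le CqL.
$$
Combine this with (10). ∎

### C.3 A Shallow Tree

**Lemma C.3.** Let $\rho$ be a metric on the classes, and let $w_{ab}\ge0$ be symmetric weights. There is a tree on the classes whose paths have at most $2\log_2q$ edges, and whose cut weights $W_e=\sum_{a\in S_e,b\notin S_e}w_{ab}$ satisfy
$$
\sum_eW_e\,\rho(e)\le CL\sum_{a<b}w_{ab}\,\rho(a,b).
$$

*Proof.* By Fakcharoenphol et al. (2004), every $q$-point metric $\rho$ admits a random ultrametric $d\ge\rho$ with $\mathbb Ed(a,b)\le CL\rho(a,b)$ for all $a,b$. Fix an outcome with $\sum w_{ab}d(a,b)\le CL\sum w_{ab}\rho(a,b)$, and round its positive values up to powers of two.

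A ball of diameter $2^i$ splits into maximal proper sub-balls, each of diameter at most $2^{i-1}$. Recursively build a rooted tree on each sub-ball. Keep the root of a sub-ball with the most points, and attach the other roots to it. Each attached sub-ball has at most half the points, so the final depth is at most $\log_2q$.

By induction, root paths in a ball of diameter $2^i$ have $\rho$-length at most $2^{i+1}$. The path from $a$ to $b$ therefore has $\rho$-length at most $4d(a,b)$. The sum of these lengths, weighted by $w_{ab}$, equals $\sum_eW_e\rho(e)$. ∎

### C.4 Completion of the Proof

Fix $t\in(0,1)$, and put $p_j=f_t(x_j)$ and $h_j=h(x_j)$. Let $G=\prod_{j\le m}p_j(u)$, and let $G_{-j}$ omit the $j$-th factor. Then
$$
2\,\mathrm{TV}(P_f,P_g)\le\int_0^1\mathbb E\|\partial_tG\|_1\,dt,\qquad\partial_tG=\sum_jh_j(u)\,G_{-j}.\tag{12}
$$

**The tree estimates.** Apply Lemma C.2 with $k=\lfloor(m-1)/3\rfloor$. Both $G$ and $G_{-j}$ contain three independent blocks of $k$ factors. Assign one difference to each block. For either product $G'$, and any $r\le3$ pairs of classes $e_1,\dots,e_r$, this gives
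$$
\mathbb E\|\Delta_{e_1}\cdots\Delta_{e_r}G'\|_1^2\le8^r\rho(e_1)\cdots\rho(e_r).\tag{13}
$$

Set $w_{ab}=m\omega_{ab}+1/q$. Since $m\le3k+3$ and $\rho\le1$, we have $\sum_{a<b} w_{ab}\rho(a,b)\le CqL$. Lemma C.3 supplies a tree with $\sum_eW_e\rho(e)\le CqL^2$.

Suppose that $\Lambda\preceq\vartheta(\mathrm{Id}+\Sigma_t)$ with $\vartheta\ge1$. For a vector $\xi$ with sum zero, put $Q=\sum_e\xi(S_e)^2/W_e$. Let $v$ be $\sum_e\xi(S_e)\mathbf 1_{S_e}/W_e$, shifted to have sum zero. Then $v^\top\xi=Q$, and Cauchy–Schwarz along tree paths gives
$$
v^\top\Lambda v\le\vartheta\sum_{a<b}w_{ab}(v_a-v_b)^2\le C\vartheta LQ.
$$
Hence $Q\le C\vartheta L\|\xi\|^2$. This bounds the operator norm of $\xi\mapsto(\xi(S_e)/\sqrt{W_e})_e$, and so also the norms of its tensor powers.

Write $K[e_1,\dots,e_r]$ for the sum of the entries of a tensor $K$ over $S_{e_1}\times\dots\times S_{e_r}$. Another use of Cauchy–Schwarz shows that every random $K\in(\mathbf 1^\perp)^{\otimes r}$ satisfies
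$$
\sum_{e_1,\dots,e_r}\sqrt{\mathbb E\big(K[e_1,\dots,e_r]^2\big)\,\rho(e_1)\cdots\rho(e_r)}\le\sqrt{\Gamma^r\,\mathbb E\|K\|^2},\qquad\Gamma=C\vartheta qL^3.\tag{14}
$$
Here $\mathbf 1^\perp$ is the space of vectors with sum zero.

**The first-order bound.** With suitable signs, $h_j(u)=\sum_e\pm h_j(S_e)\Delta_e$. So (13) and (14) give $\mathbb E\|\partial_tG\|_1\le C\sqrt{\Gamma m\tau}$. By (7) we may take $\vartheta=1/\min(t,1-t)$, whose square root is integrable. Lemma C.1 and (12) now give $\mathrm{TV}(P_f,P_g)^2\le CmqL^3I_1$.

**The decomposition.** For the remaining bounds, Lemma C.1 allows $\vartheta=4$. Let a bar denote the substitution $u\mapsto1/u$, and put $\gamma_{ab}=\sum_jp_{ja}h_{jb}$. Since $\sum_{a,b}\gamma_{ab}=0$,
$$
\partial_tG=\Phi G+\sum_jh_j(1-p_j\bar p_j)G_{-j},\qquad
\Phi=\sum_jh_j\bar p_j=\sum_{a,b}\gamma_{ab}\Big(\frac{u_b}{u_a}-1\Big).\tag{15}
$$

**The remainder in (15).** We have $1-p\bar p=-\sum_{a<b}p_ap_b\Delta_{ab}^2/(u_au_b)$. Put $\psi_j=\sum_{a<b}p_{ja}p_{jb}\rho(a,b)$. Then $0\le\psi_j\le1$ and $m\mathbb E\psi_j\le CqL$. Condition on $x_j$, which is independent of $G_{-j}$, and apply (13) and (14). The expected norm of the remainder is at most
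$$
C\sqrt\Gamma\,m\mathbb E\big[\|h_1\|\psi_1\big]\le C\sqrt{\Gamma\cdot\tau\cdot qL}\le C\Gamma\sqrt{I_1}.
$$

**The main term in (15).** Write $u_b/u_a=\zeta_1\cdots\zeta_l$, where the $\zeta_i$ are the successive ratios along the tree path from $a$ to $b$. Expand $\prod_i(1+(\zeta_i-1))$, and group the terms by their first and last nontrivial factors:
$$
\frac{u_b}{u_a}-1=\sum_i(\zeta_i-1)+\sum_{i<i'}(\zeta_i-1)\,\zeta_{i+1}\cdots\zeta_{i'-1}\,(\zeta_{i'}-1).
$$
Up to sign, each $\zeta_i-1$ is a monomial multiple of the corresponding $\Delta_e$. We now collect the terms of $\Phi$, using $K_r=\sum_{a,b}\gamma_{ab}(\mathbf e_b-\mathbf e_a)^{\otimes r}$.

*One edge.* Let $e$ have ratio $\zeta$. Let $\gamma^+$ and $\gamma^-$ be the total weights of the ordered pairs crossing $e$ in the two directions. Their contribution is
$$
\frac{\gamma^++\gamma^-}2\,\frac{(\zeta-1)^2}\zeta+\frac{\gamma^+-\gamma^-}2\,(\zeta-1)\Big(1+\frac1\zeta\Big).
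$$
Here $|\gamma^++\gamma^-|=|K_2[e,e]|$ and $|\gamma^+-\gamma^-|=|K_1[e]|$.

*Two distinct edges.* Let $\gamma^+$ be the total weight of the ordered pairs whose path crosses $e$ and then $e'$, and let $\gamma^-$ be the weight for the reverse order. Let $\zeta,\zeta'$ be the ratios of these edges in the first direction, and let $\Pi$ be the product of the ratios between them. With $\Psi=(\zeta-1)\Pi(\zeta'-1)$, the contribution is
$$
\gamma^+\Psi+\gamma^-\bar\Psi=\frac{\gamma^++\gamma^-}2(\Psi+\bar\Psi)+\frac{\gamma^+-\gamma^-}2\,\bar\Psi\,(\zeta\Pi^2\zeta'-1).
$$
The last factor telescopes into signed monomial multiples of $\Delta_{e''}$. The edge $e''$ ranges over the path from $e$ to $e'$, ends included, and each edge occurs at most twice. Every pair counted in $\gamma^\pm$ also crosses $e''$. Therefore
$$
|\gamma^++\gamma^-|=|K_2[e,e']|,\qquad|\gamma^+-\gamma^-|=|K_3[e,e',e'']|.
$$

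Together, these identities give
$$
\|\Phi G\|_1\le C\sum_{r=1}^3\sum_{e_1,\dots,e_r}\big|K_r[e_1,\dots,e_r]\big|\,\|\Delta_{e_1}\cdots\Delta_{e_r}G\|_1.
$$
Take expectations and apply Cauchy–Schwarz to each term. By (13), (14) and Lemma C.1, $\mathbb E\|\Phi G\|_1\le C\Gamma^{3/2}\sqrt{I_3}$. Substituting into (12) gives $\mathrm{TV}(P_f,P_g)^2\le Cq^3L^9I_3$.

When $q=2$ the tree has one edge, so $K_3$ does not occur. Lemma C.1 with $s=2$ then suffices. ∎

## Appendix D. Proof of Corollary 3.3

Any procedure using $n$ bags has error at least $1-n\,\mathrm{TV}(P_f,P_g)$. Part 1 follows from Theorem 3.2 and (3).

For part 2, put $\iota=\varepsilon^2/(Cq^3L^9)$, with $C$ from Theorem 3.2. Split the data into $O(\log(|\mathcal F|/\eta))$ blocks of $b=\lceil64/\iota\rceil$ bags. Say that $g$ *beats* $f$ if the average of $T_B^*$ for the pair $(f,g)$ exceeds $\iota/4$ in a majority of the blocks. By (2) and Chebyshev's inequality:

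- If $f$ is true, a block exceeds the threshold with probability at most $I_3/(b(I_3/2+\iota/4)^2)\le1/4$.
- If $g$ is true and $I_3\ge\iota$, a block fails to exceed it with probability at most $16/(bI_3)\le1/4$.

Apply Hoeffding's inequality and a union bound. With probability at least $1-\eta$, the predictor $f^*$ is unbeaten, and it beats every $f$ with $I_3(f,f^*)\ge\iota$. Output any unbeaten predictor. Theorem 3.2 bounds its distance from $P_{f^*}$ by $\varepsilon$. ∎

## Appendix E. Proof of Theorem 4.1

Let $N$ count the instances of each type, and put $\xi=z-N$. We first analyze the limit model
$$
\xi=\sum_{a\to b}F_{ab}(\mathbf e_b-\mathbf e_a),\qquad F_{ab}\sim\mathrm{Poisson}(\mu_{ab})\text{ independently}.
$$
For the hubs, put $d_0=\mathbf e_1-\mathbf e_0$, $d_1=\mathbf e_2-\mathbf e_1$ and $d_2=-d_0-d_1$.

**An unrestricted test.** At an internal vertex, the coordinate of $\xi$ is the difference of two consecutive path flows. So $\xi$ determines the excess of each path flow over the minimum flow on its path. Subtract the contributions of these excesses from $\xi$. What remains has the form $A_0d_0+A_1d_1$. Let $E$ be the event that $A_0<0$ and $A_1<0$.

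Under $g$, the event $E$ requires both $F_{10}\ge1$ and $F_{21}\ge1$. Hence $\Pr_g(E)<\delta^2\le\delta/10$.

Under $f$, all path minima vanish with probability at least $1-2k(1-\exp(-1))^\ell\ge1/2$. If, in addition, the only hub jump is a single jump $2\to0$, then $E$ occurs. Hence $\Pr_f(E)\ge\frac12\delta\exp(-3\delta)>0.3\delta$.

**Polynomials barely detect hub shifts.** Let $\|\cdot\|$ be the $L^2$ norm for the path flows alone, and let $\partial_e$ be the forward difference in the flow on a path edge $e$. The orthonormal Charlier polynomials for $\mathrm{Poisson}(1)$ satisfy $\partial\mathsf C_i=\sqrt i\,\mathsf C_{i-1}$. Expanding in products of these shows that, for $\deg T\le s$,
$$
\mathrm{Var}\,T\le\sum_e\|\partial_eT\|^2\le s\|T\|^2.\tag{16}
$$

Let $\mathcal P$ be the space of polynomials of degree at most $s$ on the hyperplane $\sum_a\xi_a=0$ in $\mathbb R^{q'}$. Regard them as polynomials in the path flows. The paths connect all $q'$ vertices, so $\|\cdot\|$ is a norm on $\mathcal P$. The operators $(U_aT)(\xi)=T(\xi+d_a)$ preserve $\mathcal P$ and commute, and $U_0U_1U_2=1$.

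For each path $\pi$ from $0$ to $1$, adding one to all its flows shifts $\xi$ by $d_0$. Thus
$$
(U_0-1)T=\sum_{e\in\pi}\ \prod_{e'\in\pi,\ e'<e}(1+\partial_{e'})\ \partial_eT.
$$
On polynomials of degree at most $s-1$, each product has norm at most $\sum_{r<s}\binom\ell rs^{r/2}\le C_s\ell^{s-1}$. Hence
$$
\|(U_0-1)T\|^2\le C_s\ell^{2s-1}\sum_{e\in\pi}\|\partial_eT\|^2.
$$
Average over the $k\ge cq/\ell$ edge-disjoint paths and use (16). The same argument applies to $U_1$. So on $\mathcal P$,
$$
\|U_0-1\|,\ \|U_1-1\|\le\epsilon:=C_sL^s/\sqrt q.
$$
For $q\ge C_s$ we have $\epsilon\le1/4$. Then $\|U_2-1\|\le C\epsilon$, and every $U_a^{\pm1}$ has norm at most $2$.

Averaging over the hub jumps applies $\exp(\delta\sum_a(U_a-1))$ under $f$, and $\exp(\delta\sum_a(U_a^{-1}-1))$ under $g$. Because $U_0U_1U_2=1$,
$$
\sum_aU_a-\sum_aU_a^{-1}=(U_0-1)(U_1-1)(U_2-1).
$$
It follows that $|\mathbb E_fT-\mathbb E_gT|\le C\delta\epsilon^3\|T\|$. With probability $\exp(-3\delta)\ge1/2$ there are no hub jumps, so $\mathbb ET^2\ge\|T\|^2/2$ under both hypotheses. In the limit model, therefore,
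$$
I_s\le C\delta^2\epsilon^6=C_s\delta^2L^{6s}/q^3.\tag{17}
$$

**Fourth moments.** We show by induction on $s$ that polynomials of degree at most $s$ in the path flows satisfy $\|T\|_4\le C_s\|T\|$. Put $Q=\sum_e(\partial_eT)^2$. The induction hypothesis and (16) give
$$
\|Q\|\le\sum_e\|\partial_eT\|_4^2\le C_s\|T\|^2.
$$
Apply the left inequality of (16) to $T^2$, using $\partial_e(T^2)=2T\partial_eT+(\partial_eT)^2$. This gives
$$
\|T\|_4^4\le\|T\|^4+8\|T\|_4^2\|Q\|+2\|Q\|^2,
$$
which closes the induction.

Each hub jump multiplies the norm of $T\in\mathcal P$ by at most $2$, and the number $J$ of hub jumps is $\mathrm{Poisson}(3\delta)$. Under either hypothesis,
$$
\mathbb ET^4\le C_s\,\mathbb E[16^J]\,\|T\|^4\le C_s(\mathbb ET^2)^2.
$$
Lemma A.1 and (17) now prove part 3 in the limit model.

**Finite bags.** Keep $q,s,\delta$ fixed and let $m\to\infty$. With probability tending to one, $|N_a-m/q'|\le m^{2/3}$ for all $a$. Given the bag, the flows out of each vertex are multinomial, independently across vertices. Uniformly over these bags, the conditional laws of $\xi$ therefore converge to the limit laws, both in total variation and in all moments up to order $2s$.

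For large $m$, it follows that $P_f(E)\ge0.3\delta$ and $P_g(E)\le0.1\delta$. This gives the bound on total variation. Choose $f$ when the frequency of $E$ exceeds $\delta/5$. By Chebyshev's inequality, this test has error at most $C/(n\delta)$, which proves part 1.

The limiting Gram matrix on $\mathcal P$ is nonsingular, so $I_s(B)$ converges in probability to its value in the limit model. Since $I_s(B)\le2$, (17) gives part 2.

Finally, the range of $n$ in part 3 does not depend on $m$. Convergence in total variation therefore transfers the error bound to all order-$s$ rules simultaneously, with $c_s$ halved. ∎
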